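# The Critical Penalty for Detecting Abrupt Changes under Local Fluctuations and Autocorrelated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DeCAFS method detects abrupt changes in a mean that drifts as a random walk and is observed with AR(1) noise. It is known to be consistent for penalties above $2\log n$, but only in two in-fill regimes, for a fixed signal, and with a cap on the number of fitted changes. We prove consistency with no cap, for every sequence of model parameters and any number of changes, under a signal condition of minimax order. We also find the critical penalty: above it the estimator is consistent and, outside one borderline range of jump sizes, below it the estimator overfits. The critical constants in the two in-fill regimes are 1 and 2, and in the first the localisation error improves from $(\log n)^2$ to $O_P(1)$. Under strong autocorrelation the BIC can fail even when the model is correct, and the constant required can be as large as 4. We give an explicit correction that depends only on the noise parameters.

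## 1 Introduction

Many time series, such as well-log measurements or gene expression along a genome, contain abrupt changes together with slow drift and autocorrelated noise. Methods that ignore the last two features tend to report far too many changes. Romano et al. (2020) address this by modelling the drift as a random walk and the noise as an AR(1) process with parameter $\phi$. Their algorithm, DeCAFS, minimises minus twice the log-likelihood plus a penalty $\beta$ for each change.

Their main statistical result (their Theorem 2) takes $\beta=C\alpha\log n$ with $C>2$, where $\alpha$ measures model error and equals 1 for a correct model. It shows that the number of changes is estimated consistently. The location errors are at most $(\log n)^2$ in an in-fill regime with $\phi=0$, and are zero in an in-fill regime with $1-\phi\asymp 1/n$. The number and sizes of the changes are fixed, and the number of fitted changes is capped, although the algorithm has no such cap.

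One might expect the constant 2 to remain valid between these two regimes. It does not. Take a single change of size one in the middle of AR(1) noise with unit innovation variance and $\phi=1-n^{-0.4}$. This change is easy to detect. Yet we show that DeCAFS, run with the true parameters, overfits with probability tending to one if $\beta=C\log n$ with $C<3.2$.

Sharper theory exists for independent noise. Following Yao (1988), Zheng et al. (2019) prove consistency of the penalty $(2+\varepsilon)\log n$ without a cap, for a slowly growing number of changes. Wang et al. (2020) and Verzelen et al. (2020) obtain, respectively, nearly optimal and optimal rates for penalised least squares with a large enough penalty constant. For dependent noise, Lavielle and Moulines (2000) inflate the least squares penalty, and Chakar et al. (2017) study an approximate AR(1) likelihood with fixed $\phi$. Cho and Kirch (2019) and Cho and Fryzlewicz (2020) analyse procedures that prune a set of candidate changes. The idea of a minimal penalty is due to Birgé and Massart (2007), in the setting of prediction risk. We know of no work that identifies the critical penalty in the presence of drift or autocorrelation.

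The main obstacle is that the cost is not a sum over segments when $\phi>0$, so each fitted change interacts with all the others. We write the cost as the energy of an electrical network (Lyons and Peres 2016) and bound the range of these interactions uniformly in the parameters.

Section 2 sets up the model and introduces the two length scales that govern it. Section 3 states the main results, Section 4 applies them to the choice of penalty, and Section 5 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Modelling and Estimating Abrupt Changes

### 2.1 Model

We observe $y_t=f_t+\zeta_t$ for $t=1,\dots,n$. The mean $f$ is piecewise constant, with changepoints $T=\{\tau_1<\dots<\tau_m\}$ and jumps $\delta_j=f_{\tau_j+1}-f_{\tau_j}\ne0$. Put $\tau_0=0$, $\tau_{m+1}=n$ and $\Delta_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$.

The working model for $\zeta$ is the sum of two independent Gaussian processes. One is a random walk with step variance $\sigma_\eta^2\ge0$. The other is a stationary AR(1) process with parameter $\phi\in[0,1)$, innovation variance $\sigma_\nu^2>0$ and covariance matrix $\Sigma_{\mathsf{AR}}$.

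Let $N=n-1$ and $[N]=\{1,\dots,N\}$. Let $D$ be the $N\times n$ matrix of first differences, and put $z=Dy$ and $d^0=Df$. Under the working model $z$ has mean $d^0$ and covariance
$$\Gamma=\sigma_\eta^2\,\mathrm{Id}+D\Sigma_{\mathsf{AR}}D^\top .$$

### 2.2 Penalised Cost

DeCAFS minimises, over $\mu\in\mathbb R^n$ and $d\in\mathbb R^N$,
$$(y-\mu)^\top\Sigma_{\mathsf{AR}}^{-1}(y-\mu)+\sigma_\eta^{-2}|D\mu-d|^2+\beta\,\#\{t:d_t\neq0\},\tag{1}$$
where $|\cdot|$ is the Euclidean norm. If $\sigma_\eta=0$ the middle term is replaced by the constraint $D\mu=d$. Let $\hat d$ be any minimiser, with support $\hat S=\{\hat\tau_1<\dots<\hat\tau_{\hat m}\}$.

**Proposition 1.** *Let $P=\Gamma^{-1}$. The minimum over $\mu$ of the first two terms of (1) is $(z-d)^\top P(z-d)$. Moreover $P=a\,\mathrm{Id}+G$ with $G=bB^{-1}$, where $B$ is the symmetric matrix with*
$$u^\top Bu=\sum_{t=1}^{N-1}(u_{t+1}-u_t)^2+\kappa^2|u|^2+(1-\phi)(u_1^2+u_N^2),$$
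*and, writing $\omega=\sigma_\nu^2+\phi\sigma_\eta^2$,*
$$a=\phi/\omega,\qquad b=\sigma_\nu^2(1-\phi)^2/\omega^2,\qquad \kappa^2=\sigma_\eta^2(1-\phi)^2/\omega .$$

Write $\mathcal C(S)$ for the minimum of $(z-d)^\top P(z-d)$ over $d$ supported on $S$. The *gain* from adding a set of changes $A$ to $S$ is $g_S(A)=\mathcal C(S)-\mathcal C(S\cup A)$.

### 2.3 Two Length Scales

By Proposition 1, the noise in the score $Pz$ is white noise plus a process that behaves locally like a random walk. With $\sigma^2=\sigma_\eta^2+\sigma_\nu^2$, define
$$\ell=\min\Big\{n,\frac{\sigma}{\sigma_\eta(1-\phi)}\Big\},\qquad h=\min\Big\{\ell,\frac1{(1-\phi)^2}\Big\},\qquad I(r)=1+\frac{\min(r,\ell)}h\quad(r>0),$$
and set $I(0)=0$. Thus $1\le h\le\ell\le n$.

Up to constants, $I(r)/\sigma^2$ is the information about a jump whose nearest neighbour is at distance $r$. For $r\le h$, a single first difference already carries a constant fraction of this information. Beyond distance $\ell$, the drift makes further data uninformative.

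## 3 Theoretical Properties

All quantities may depend on $n$, except the constants $K$ and $\varepsilon$.

- **(C1)** The noise $\zeta$ is a centred Gaussian vector, and DeCAFS is run with deterministic parameters $\sigma_\eta\geq0$, $\sigma_\nu>0$ and $\phi\in[0,1)$.
- **(C2)** $\mathrm{Var}(D\zeta)\preceq\alpha\Gamma$.
- **(C3)** The standardised jumps $\theta_j=|\delta_j|/(\sigma\sqrt\alpha)$ satisfy $\theta_j^2I(\Delta_j)\ge K\max(\beta/\alpha,\log n)$ for all $j$.

Condition (C2) follows, by differencing, from the eigenvalue condition of Romano et al. (2020). We call the model *correct* if $\mathrm{Var}(D\zeta)=\Gamma$ and $\alpha=1$.

Let $K_0$ be the absolute constant fixed in Appendix B, and put
$$w=\sum_{j:\ \theta_j^2\le K_0\log n}h/\theta_j^2 .$$
This measures the total uncertainty in the locations of the smaller changes. The critical penalty is $\beta^*=\max(\beta_1,\beta_2,\beta_3)$, where
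$$\beta_1=\mathrm E\max_{s\notin T}g_T(\{s\}),\qquad \beta_2=\log(nh),\qquad\beta_3=2\log\{h(1+w)\},$$
and the expectation is under the working model.

Each term corresponds to a way of overfitting. The first adds one spurious change. The second adds two opposite changes within distance $h$ of each other, which gains $2\log(nh)$ for two penalties. The third builds such a pair for only one extra penalty, by moving a poorly localised true change to one of its ends.

We always have $\beta_1\le(2+o(1))\log n$. To evaluate $\beta_1$, let
$$\gamma=\frac{\log\ell}{\log n},\qquad p=\frac{2\sigma_\eta}{2\sigma_\eta+\sigma_\nu(1-\phi)},\qquad
\psi=\begin{cases}1,&p\ge\gamma,\\ \big\{\sqrt{p\gamma}+\sqrt{(1-p)(1-\gamma)}\big\}^2,&p<\gamma.\end{cases}$$
The function $\psi$ comes from the two-level generalised random energy model of Derrida (1985).

**Proposition 2.** *Let $\beta_0=2\log\{(m+1)h\}$. Then*
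$$\max(\beta_1,\beta_0)=\max(2\psi\log n,\beta_0)+o(\log n).$$
*Hence if $\beta_0\le\max(\beta_2,\beta_3)+o(\log n)$, as holds when $m^2h\le n^{1+o(1)}$, then*
$$\beta^*=\max\big[\,2\psi\log n,\ \log(nh),\ 2\log\{h(1+w)\}\,\big]+o(\log n).\tag{2}$$

Our first theorem shows that any penalty above $\beta^*$ is sufficient.

**Theorem 1.** *There is an absolute constant $C_1$, and for each $\varepsilon>0$ a constant $K$, such that the following holds. Assume (C1)–(C3) and $\beta\ge(1+\varepsilon)\alpha\beta^*$. Then $\Pr(\hat m=m)\to1$. If $m\geq1$ then, uniformly in $x\ge0$,*
$$\Pr\Big(\hat m=m,\ \max_j\theta_j^2\,I(|\hat\tau_j-\tau_j|)\le C_1\{\log(2mh)+x\}\Big)\ge1-e^{-x}-o(1).$$

The conclusion also holds under any cap $m_{\max}\ge m$, since the unconstrained minimisers are then feasible with probability tending to one. Our second theorem shows that $\beta^*$ cannot be lowered.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $K$ such that the following holds. Assume (C1)–(C3), that the model is correct, that $m\le n/2$, and that no $\theta_j^2$ lies in $(K^{-1}\log n,\,K_0\log n]$. If $0<\beta\le(1-\varepsilon)\beta^*$, then $\Pr(\hat m>m)\to1$.*

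The next result gives limits that apply to any method. Let $e_t$ be the $t$th unit vector of $\mathbb R^N$.

**Proposition 3.** *Let the model be correct. Consider $M\ge16$ distinct values of $d^0$ of the form $d'+\theta\sigma(e_s-e_t)$, with a common $d'$ and with $|s-t|\le r$. There is an absolute $c>0$ such that, if $\theta^2I(r)\le c\log M$, every estimator based on $z$ misidentifies one of these values with probability at least $1/2$.*

Taking disjoint bumps of length $r$ shows that $\theta^2I(r)\gtrsim\log(n/r)$ is needed to find them. So, for a penalty of order $\log n$, condition (C3) has the minimax order whenever $\log(n/r)\asymp\log n$. Moving one of $m$ well separated, equal changes by $r$ shows that the term $\log m$ in Theorem 1 is needed. Moving one of them by any of $1,\dots,\lfloor h\rfloor$ shows that exact recovery needs $\theta^2\gtrsim\log(mh)$, which is the order that Theorem 1 attains.

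## 4 Choosing the Penalty

We first return to the two regimes of Romano et al. (2020), in which $\sigma_\eta^2=c_\eta/n$.

**Corollary 1.** *Assume (C1)–(C2) with $\alpha$ fixed, and let $\beta=C\alpha\log n$.*

*(i) Let $\phi=0$ and $\sigma_\nu^2=c_\nu$. Suppose the jump sizes are bounded away from $0$ and $\infty$, $\min_j\Delta_j/\log n\to\infty$, and $\log(m+1)/\log n\to\varrho$. Put $C^*=\max(1,2\varrho)$. If $C>C^*$ then $\Pr(\hat m=m)\to1$ and $\max_j|\hat\tau_j-\tau_j|=O_P(\log(m+1))$.*

*(ii) Let $\phi=e^{-c_\phi/n}$ and $\sigma_\nu^2=c_\nu(1-\phi^2)$. Suppose $\min_j n\delta_j^2/\log n\to\infty$, with any number and spacing of changes. Put $C^*=2$. If $C>C^*$ then $\Pr(\hat S=T)\to1$.*

*In both cases, if the model is correct, $m\le n/2$ and $C<C^*$, then $\Pr(\hat m>m)\to1$.*

This contains the earlier theorem. For a fixed signal and $\phi=0$ it halves the penalty and replaces $(\log n)^2$ by $O_P(1)$. Between the two regimes the behaviour is different.

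**Corollary 2.** *Let the model be correct with $\sigma_\nu=1$. In each case below, the penalty $C\log n$ gives $\Pr(\hat m=m)\to1$ if $C>C^*$, and $\Pr(\hat m>m)\to1$ if $C<C^*$.*

*(i) If $\sigma_\eta=0$, $\phi=1-n^{-q}$ with $0<q<1/2$, and there is one change of size one at $\lfloor n/2\rfloor$, then $C^*=\max(1+2q,\,8q)$.*

*(ii) If $\sigma_\eta=cn^{-1/4}$ with $0<c\le1/2$, $\phi=1-n^{-1/4}$, and there is no change, then $C^*=\max\{3/2,\ 1+2\sqrt{2c}/(1+2c)\}$.*

In case (i) the BIC fails for every $q>1/4$. Since $\beta^*$ depends on the unknown signal, it is useful to have a penalty that does not.

**Corollary 3.** *For any $C>2$, the conclusions of Theorem 1 hold with $\beta=C\alpha\log(nh)$, under (C1)–(C3) with $K$ large enough. If $\ell/h\to\infty$, this fails for every $C<2$.*

In particular $(4+\varepsilon)\alpha\log n$ always suffices, and by Corollary 2 the constant 4 cannot be reduced.

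## 5 Discussion

For DeCAFS, the effective sample size in the BIC is $nh$ rather than $n$. The correction is negligible for fixed $\phi$ but can double the penalty near a unit root.

Three questions remain open. First, when some $\theta_j^2$ are of exact order $\log n$, Theorem 1 applies but we have not shown that $\beta^*$ is necessary. Second, we do not know whether the term $\log h$ in the localisation bound is needed for jumps far below the exact recovery threshold. Third, as in the earlier theorem, the parameters may be misspecified but are not estimated from the same data.

---

# SUPPLEMENTARY MATERIAL

From now on $C$ and $c$ are positive absolute constants that may change from line to line. We first take $K$ large and then let $n\to\infty$, so $o(\cdot)$ terms may depend on $K$.

Dividing the data by $\sigma\sqrt\alpha$, the two variances by $\sigma^2$ and the penalty by $\alpha$ leaves $\hat S$ unchanged. So, after proving Proposition 1, we assume $\sigma=\alpha=1$. Write $L=\log n$ and $\lambda=\max(\beta,L)$.

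We use three facts about centred Gaussian vectors $X,X'\in\mathbb R^k$.

- **(G1)** If $E$ is symmetric and convex, and $V$ is any random vector independent of $X$, then $\Pr(X+V\in E)\le\Pr(X\in E)$ (Anderson 1955).
- **(G2)** $\Pr(|\max_iX_i-\mathrm E\max_iX_i|>u)\le2\exp\{-u^2/(2\max_i\mathrm{Var}X_i)\}$ (Adler and Taylor 2007, Chapter 2).
- **(G3)** If $\mathrm E(X_i-X_j)^2\le \mathrm E(X'_i-X'_j)^2$ for all $i,j$, then $\mathrm E\max X_i\le\mathrm E\max X_i'$. If instead these quantities differ by at most $u$, the expected maxima differ by at most $\sqrt{u\log k}$ (Chatterjee 2005).

## A Proof of Proposition 1 and Geometry of the Cost

**Proof of Proposition 1.** For positive definite $\Sigma$ and $H$ of full row rank,
$$\min\{u^\top\Sigma^{-1}u:Hu=v\}=v^\top(H\Sigma H^\top)^{-1}v.$$
As $D(y-\mu)+(D\mu-d)=z-d$, this gives the first claim.

Next, $\sigma_\nu^2\Sigma_{\mathsf{AR}}^{-1}=\phi D^\top D+M$, where $M$ is diagonal with end entries $1-\phi$ and other entries $(1-\phi)^2$. The same identity gives $\sigma_\nu^2(D\Sigma_{\mathsf{AR}}D^\top)^{-1}=\phi\,\mathrm{Id}+Q^{-1}$ with $Q=DM^{-1}D^\top$. Hence
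$$P=(\mathrm{Id}+\phi Q)(\sigma_\eta^2\mathrm{Id}+\omega Q)^{-1}=\frac\phi\omega\mathrm{Id}+\frac{\sigma_\nu^2}{\omega^2}\Big(Q+\frac{\sigma_\eta^2}{\omega}\mathrm{Id}\Big)^{-1}.$$
Finally, $(1-\phi)^2\{Q+(\sigma_\eta^2/\omega)\mathrm{Id}\}=B$. $\square$

Let $\langle x,x'\rangle=x^\top Px'$, with norm $\|\cdot\|$. Write $\mathbb R^S$ for the vectors supported on $S$, $\Pi_S$ for the projection onto $\mathbb R^S$ in this inner product, and $\Pi_S^\perp=\mathrm{Id}-\Pi_S$. Set $e_0=e_n=0$. Given $S\subset[N]$ and $s\in S$, let $\rho_s$ be the distance from $s$ to the nearest other point of $S\cup\{0,n\}$.

Direct calculation gives
$$\Gamma_{tt}=\sigma_\eta^2+\frac{2\sigma_\nu^2}{1+\phi}\le2,\qquad\Gamma_{st}=-\sigma_\nu^2\frac{1-\phi}{1+\phi}\phi^{|s-t|-1}\quad(s\ne t).$$
So $\Gamma$ has non-positive off-diagonal entries and non-negative row sums, and $P\succeq\mathrm{Id}/4$. We also have $a\le1$ and the following facts.

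- **(F1)** If $\sigma_\eta\ge\sigma_\nu$, then $P\preceq2\,\mathrm{Id}$ and $\ell\le2h$.
- **(F2)** If $\sigma_\eta<\sigma_\nu$, then $(1-\phi)^2/2\le b\le2(1-\phi)^2\le2/h$.
- **(F3)** If $\ell>2h$, then (F2) applies and $h=(1-\phi)^{-2}$. So $1/(2h)\le b\le2/h$ and $\kappa^2\le2/\ell^2$.
- **(F4)** If $\ell<n$, then $\kappa\ge1/\ell$ and $G_{ss}\le4b\ell$.

Only the last bound needs comment. Averaging $u_s^2\le2u_t^2+2\ell\sum_i(u_{i+1}-u_i)^2$ over $\lfloor\ell\rfloor$ consecutive sites $t$ that include $s$ gives $u_s^2\le4\ell\,u^\top Bu$. The bound then follows from
$$x^\top Gx=b\,\sup_{u\neq0}\,(x^\top u)^2/u^\top Bu.\tag{3}$$

**Lemma 1.**

*(i) $\|e_s-e_t\|^2\le CI(|s-t|)$ for $0\le s,t\le n$.*

*(ii) If the intervals between $s_i$ and $t_i$ are disjoint subsets of $[N]$ of length at most $\ell$, then $\|\sum_ix_i(e_{s_i}-e_{t_i})\|^2\le C\sum_ix_i^2I(|s_i-t_i|)$.*

*(iii) $\|x\|^2\ge c\sum_{s\in S}x_s^2I(\rho_s)$ for $x\in\mathbb R^S$.*

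**Proof.** By (3) and Cauchy–Schwarz, for disjoint intervals,
$$\Big\|\sum_ix_i(e_{s_i}-e_{t_i})\Big\|^2\le\sum_ix_i^2(2a+b|s_i-t_i|).\tag{4}$$
Under (F1), parts (i) and (ii) are immediate. Under (F2), (4) gives (ii). Also (3) gives $G_{ss}\le b\{\min(s,n-s)+1/(1-\phi)\}$. Together with (F4) this yields $\|e_s\|^2\le CI(\min(s,n-s))$. Part (i) follows from this if an endpoint is $0$ or $n$, or if $|s-t|>\ell$. Otherwise it follows from (ii).

If $\ell\le2h$, part (iii) follows from $P\succeq\mathrm{Id}/4$. Otherwise put $k_s=\lfloor\min(\rho_s,\ell)/2\rfloor$ and $u_t=\sum_sx_s(k_s-|t-s|)_+$. These tents do not overlap, and they vanish at $1$ and $N$. So $x^\top u=\sum x_s^2k_s$ and, by (F3), $u^\top Bu\le3\sum x_s^2k_s$. Thus $x^\top Gx\ge\sum x_s^2k_s/(6h)$. Combine this with $\|x\|^2\ge|x|^2/4$. $\square$

**The network.** Given $S$, define conductances $c_{st}=-[(P_{SS})^{-1}]_{st}$ for distinct $s,t\in S$. Let $c_{s0}$ be the $s$th row sum of $(P_{SS})^{-1}$, and put $c_{ss}=0$. Then $c_s:=\sum_{t\in S\cup\{0\}}c_{st}=[(P_{SS})^{-1}]_{ss}$.

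If $c^+$ refers to $S\cup\{\tau\}$, the Schur complement formula is the star–mesh identity
$$c_{st}=c^+_{st}+c^+_{s\tau}c^+_{\tau t}/c^+_\tau\qquad(s\in S,\ t\in S\cup\{0\},\ t\ne s).\tag{5}$$
The conductances for $S=[N]$ are non-negative, so by (5) they are non-negative for every $S$.

For $x\in\mathbb R^S$ let $V_t=\langle x,e_t\rangle$, so that $V_0=0$. Since $x_S=(P_{SS})^{-1}V_S$,
$$x_s=\sum_{t\in S\cup\{0\}}c_{st}(V_s-V_t),\qquad\|x\|^2=\sum_{\{s,t\}\subset S\cup\{0\}}c_{st}(V_s-V_t)^2.\tag{6}$$
For $\tau\notin S$, applying (6) to $S\cup\{\tau\}$ gives
$$V_\tau=\sum_{t\in S\cup\{0\}}\pi_tV_t,\qquad\pi_t=c^+_{\tau t}/c^+_\tau\ge0,\qquad\sum_t\pi_t=1.\tag{7}$$
Finally, define
$$\Phi_s=\sum_{t\in S\cup\{0\}}c_{st}|V_s-V_t|,\qquad\|x\|_*=\max_{0\le s<t\le N}\frac{|V_s-V_t|}{\|e_s-e_t\|}\le\|x\|.$$

**Lemma 2.** *For $s\in S$ and $x\in\mathbb R^S$:*

*(i) $c/I(\rho_s)\le c_s\le C/I(\rho_s)$, and $c_s\le4$.*

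*(ii) $\sum_{t\in S}c_{st}|s-t|\le Ch$ and $\sum_{t\in S\cup\{0\}}c_{st}\|e_s-e_t\|^2\le C$.*

*(iii) $|x_s|\le\Phi_s\le C\|x\|_*/\sqrt{I(\rho_s)}$.*

*(iv) If $\tau\in[N]\setminus S$ and $R=\|e_\tau-e_s\|^2\le1/(4c_s)$, then $|V_\tau-V_s|\le2R\,\Phi_s$.*

**Proof.** (i) We have $c_s=\sup\{x_s^2/\|x\|^2:0\neq x\in\mathbb R^S\}$. The upper bounds follow from Lemma 1(iii) and $P\succeq\mathrm{Id}/4$. For the lower bound take $x=e_s-e_t$, with $t$ the nearest other point of $S\cup\{0,n\}$.

(ii) Let $x^s=c_se_s-\sum_{t\in S}c_{st}e_t$. Then $Px^s$ equals 1 at $s$ and 0 on $S\setminus\{s\}$, and it is non-negative elsewhere by (7). So $u=Gx^s=Px^s-ax^s$ has $u_t\ge0$ for $t\ne s$, and $u_s\le1$. Also $G$ has non-negative entries, because $B$ is positive definite with non-positive off-diagonal entries. Hence $u_s\le G_{ss}c_s\le4G_{ss}$.

For $s\le i<N$, summing the equations $Bu=bx^s$ over $t>i$ gives
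$$-b\sum_{t\in S,\,t>i}c_{st}=u_{i+1}-u_i+\kappa^2\sum_{t>i}u_t+(1-\phi)u_N\ \ge\ u_{i+1}-u_i .$$
Sum over $i$, and argue in the same way to the left of $s$. This gives
$$\sum_{t\in S}c_{st}|s-t|\le2\min(1,4G_{ss})/b.$$
If $\ell>2h$ this is at most $4h$, by (F3). If $\ell\le2h$ and $\ell<n$ it is at most $64h$, by (F4). If $\ell=n\le2h$, the sum is at most $nc_s\le8h$. The second claim now follows from Lemma 1(i) and from $c_{s0}\|e_s\|^2\le1$, which comes from (6) with $x=e_s$.

(iii) Use (6), Cauchy–Schwarz, and parts (i) and (ii).

(iv) By (7), $1-\pi_s=\langle x^s,e_s-e_\tau\rangle\le\sqrt{c_sR}\le1/2$. The variational formula in (i) gives $c^+_\tau\ge1/R$. So by (5), $c_{st}\ge c^+_\tau\pi_s\pi_t\ge\pi_t/(2R)$ for $t\neq s$. Now use $V_\tau-V_s=\sum_t\pi_t(V_t-V_s)$. $\square$

## B Proof of Theorem 1

Define
$$W_t=\langle e_t,D\zeta\rangle,\qquad Y_t=\langle\Pi_T^\perp e_t,D\zeta\rangle=\langle e_t,\Pi_T^\perp z\rangle,\qquad Z_s=Y_s/\|\Pi_T^\perp e_s\|\quad(s\notin T).$$
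Then $Y$ vanishes on $T$, $g_T(\{s\})=Z_s^2$, and
$$\sqrt{g_T(A)}=\max\Big\{\sum_sx_sY_s:\ x\in\mathbb R^{A\cup T},\ \|x\|\le1\Big\}.\tag{8}$$

Every event that we require of the noise in this appendix is symmetric and convex in $D\zeta$. By (C2) and (G1), it is enough to bound its probability under the correct model. Under that model we may write $W=\sqrt a\,\xi+U$, with $\xi\sim\mathcal N(0,\mathrm{Id})$ and $U\sim\mathcal N(0,G)$ independent. Also, by (G2), $\max_sZ_s^2=\beta_1+O_P(\sqrt L)$.

Let $\mathcal E$ be the event that $\max_sZ_s^2\le\beta_1+L^{3/4}$ and
$$|W_s-W_t|,\ |Y_s-Y_t|\le\sqrt{5L}\,\|e_s-e_t\|\qquad(0\le s,t\le n).$$
A union bound gives $\Pr(\mathcal E)\to1$. Lemmas 3–6 below hold for every $\beta>0$.

**Lemma 3.** *There is an absolute $C_0\geq1$ such that, on $\mathcal E$, for every $j$ some $s\in\hat S$ satisfies $\theta_j^2I(|s-\tau_j|)\le C_0\lambda$.*

**Proof.** Adding a multiple of $e_s-e_t$ to $\hat d$ creates at most two changes. So optimality gives
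$$\|z-\hat d\|_*\le\sqrt{2\beta},\qquad\text{and hence}\qquad\|\hat d-d^0\|_*\le4\sqrt\lambda.\tag{9}$$
Suppose $\tau_j\notin\hat S$. Lemma 2(iii), with $S=\hat S\cup T$ and $x=\hat d-d^0$, gives $\theta_j^2I(\rho_{\tau_j})\le C_0\lambda$. If $K>C_0$ then (C3) forces $\rho_{\tau_j}<\Delta_j$. So the nearest point to $\tau_j$ belongs to $\hat S$. $\square$

Set $K_0=5C_0$. Call a site $s$ *close* to $\tau_j$ if $\theta_j^2I(|s-\tau_j|)\le C_0\lambda$, and call $j$ *weak* if $\theta_j^2\le C_0\lambda$. If $j$ is not weak, only $\tau_j$ itself is close to $\tau_j$.

For weak $j$ define the *window* $J_j=\{t:|t-\tau_j|\le r_j\}$, where $r_j=\sqrt K\lambda h/\theta_j^2$. Let $J$ be the union of the windows. By (C3), for $s$ close to $\tau_j$,
$$h\le r_j\le\frac{2\min(\Delta_j,\ell)}{\sqrt K},\qquad|s-\tau_j|\le hI(|s-\tau_j|)\le\frac{C_0r_j}{\sqrt K}.\tag{10}$$
In particular, $J_j$ is at distance more than $r_j$ from all other windows, from all other changes, and from $0$ and $n$. So Lemma 3 gives $\hat m\ge m$ on $\mathcal E$. Put
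$$\bar\beta=\max\big[\beta_1,\ \beta_2,\ 2\log\{h(1+|J|)\}\big]\le4L+o(L).$$

**Lemma 4.** *There is an event $\mathcal E'\subset\mathcal E$, with $\Pr(\mathcal E')\to1$, on which the following holds. Let $A\subset[N]\setminus T$ and $F\subset A\cap J$. Suppose each window contains at most one point of $F$, and each window that meets $F$ also meets $A\setminus F$. Then, uniformly in $A$ and $F$,*
$$g_T(A)\le\{\bar\beta+o(L)\}\,|A\setminus F|.$$

**Proof.** Call the points of $F$ *free*. For each free point choose a *partner* in $A\setminus F$ from the same window. Call the remaining points of $A$ *ordinary*. Distances $\rho_s$ and conductances refer to $S=A\cup T$. Put $\bar\rho_s=\min(\rho_s,\ell)$, and let $\rho_s'\le\infty$ be the distance from $s$ to $A\setminus\{s\}$.

*Step 1: removing isolated points.* For $s\in A$, the vector $x^s/\sqrt{c_s}$ is a unit vector of $\mathbb R^S$ orthogonal to $\mathbb R^{S\setminus\{s\}}$. With $c_s'=\sum_{t\in T\cup\{0\}}c_{st}$ we therefore have
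$$\{g_T(A)-g_T(A\setminus\{s\})\}^{1/2}=c_s^{-1/2}\Big|c_s'Y_s+\sum_{t\in A}c_{st}(Y_s-Y_t)\Big|.$$
Applying (6) to $\Pi_T^\perp e_s$ gives $c_s'\|\Pi_T^\perp e_s\|^2\le1$. So the first term contributes at most $|Z_s|$.

By Lemma 2(ii), $\sum_{t\in A}c_{st}\le Ch/\rho_s'$. By Cauchy–Schwarz and Lemma 2(i)–(ii), the second term then contributes at most $C\{LhI(\rho_s)/\rho_s'\}^{1/2}$.

Thus, if $\rho_s'>LhI(\rho_s)=L(h+\bar\rho_s)$, deleting $s$ lowers the gain by at most $(|Z_s|+C)^2\le\beta_1+o(L)$. Delete such ordinary points one at a time, updating the distances after each deletion. It remains to treat sets in which every ordinary point has $\rho_s'\le L(h+\bar\rho_s)$. Let $k=|A\setminus F|$, so that $|A|\le2k$. We may assume $k\geq1$.

*Step 2: rounding.* We use dyadic approximation, as in multiscale detection (Arias-Castro et al. 2005). If $s\in A\setminus F$ has $\bar\rho_s\ge Lh$, let $\tilde s$ be the nearest multiple of $2^i$, where $2^i\le\bar\rho_s/L<2^{i+1}$. Leave all other points of $S$ fixed. Each point moves by at most $\bar\rho_s/L$, so order is preserved, and $I(|s-\tilde s|)\le2I(\rho_s)/L$.

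For $x\in\mathbb R^S$ put $\tilde x=\sum_sx_se_{\tilde s}$. By Lemma 1 and Cauchy–Schwarz, on $\mathcal E$,
$$\|x-\tilde x\|\le CL^{-1/2}\|x\|,\qquad\Big|\sum_sx_s(Y_s-Y_{\tilde s})\Big|\le C\sqrt k\,\|x\|.$$
So by (8) the rounded set $\tilde A$ satisfies
$$\sqrt{g_T(A)}\le(1+CL^{-1/2})\sqrt{g_T(\tilde A)}+C\sqrt k.\tag{11}$$

*Step 3: counting the rounded sets.* The *parent* of an ordinary point is its nearest neighbour in $A$. The parent of a partner is its nearest neighbour in $A\cup T$. Free points have no parent.

In both cases the parent of $s$ is within $L(h+\bar\rho_s)$ of $s$, and rounding at most doubles this distance. Suppose the rounded parent is known. If $\bar\rho_s<Lh$, there are at most $9L^2h$ possible values of $\tilde s$. Otherwise there are at most $17L^2$ for each $i\le\log_2n$. So for large $n$ there are at most $H=L^4h$ values in all.

A parent is either adjacent to $s$ in the ordering of $A$, or is the true change in the window of $s$. So following parents leads to a free point, to a true change, or to a cycle of length two. The parent of a partner in $J_j$ is within $r_j$ of it, so no cycle contains two partners.

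List the points in order, and record for each its role and the type of its parent (left, right or true change). There are at most $C^k$ such records. Given the record, specify the positions as follows.

1. Each free point has at most $|J|$ choices. These determine the window of every partner.
2. In each cycle specify one member. There are at most $n$ choices, or at most $3|J|$ if the cycle has a partner and we specify that member.
3. Every other point has at most $H$ choices, given its parent.

Charge each free point to its partner. A point of $A\setminus F$ outside a cycle then accounts for a factor of at most $H(1+|J|)$. A cycle accounts for at most $\max(nH,3|J|^2H)$, and contains two points of $A\setminus F$. So there are at most $(CL^4e^{\bar\beta/2})^k$ possible sets $\tilde A$.

Each $g_T(\tilde A)$ is chi-squared with at most $2k$ degrees of freedom, and $\Pr(\chi^2_{2k}\ge ku)\le(eu/2)^ke^{-ku/2}$ for $u\geq2$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $g_T(\tilde A)\le k(\bar\beta+\sqrt L)$ for all $k$ and all $\tilde A$. Then
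$$\Pr(\mathcal E\setminus\mathcal E')\le\sum_{k\ge1}\big(CL^5e^{-\sqrt L/2}\big)^k\to0,$$
and (11) completes the proof. $\square$

The next lemma handles errors in the estimated locations. Its bound does not grow with the number of misplaced changes, which is what allows $m$ to be arbitrary.

**Lemma 5.** *Let $\mathcal L$ be a set of weak indices. Form $T'$ from $T$ by replacing each $\tau_j$, $j\in\mathcal L$, by a close site $s_j\ne\tau_j$. If $A$ is disjoint from $T$ and from every $J_j$ with $j\in\mathcal L$, then on $\mathcal E'$*
$$\big|\sqrt{g_{T'}(A)}-\sqrt{g_T(A)}\big|\le CK^{-1/4}\sqrt{\lambda|A|}.$$

**Proof.** For $j\in\mathcal L$ we have $\rho_{\tau_j}\ge r_j$ in $A\cup T$, and $\rho_{s_j}\ge r_j/2$ in $A\cup T'$. Take a vector supported on either set, and transfer its coefficients between $\tau_j$ and $s_j$ for all $j\in\mathcal L$. By (10) and Lemma 1(ii)–(iii), this changes the vector by at most $CK^{-1/4}$ times its norm. Hence, for non-zero $u\in\mathbb R^A$,
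$$\big|\,\|\Pi_{T'}^\perp u\|/\|\Pi_T^\perp u\|-1\big|\le CK^{-1/4}.\tag{12}$$

Write $\Pi_Tz=\sum_j\tilde\delta_je_{\tau_j}$. As $P(\Pi_Tz-d^0)=W-Y$, Lemma 2(iii) and (C3) give $|\tilde\delta_j|\le2\theta_j$. Let $x=\Pi_{T'}^\perp u$ and $V=Px$, and use the network on $A\cup T'$. Since $V$ vanishes on $T'$,
$$\langle z,x\rangle-\sum_{s\in A}u_sY_s=\sum_{j\in\mathcal L}\big(x_{s_j}Y_{s_j}+\tilde\delta_jV_{\tau_j}\big).\tag{13}$$

Put $R_j=\|e_{s_j}-e_{\tau_j}\|^2$. Then $|Y_{s_j}|\le\sqrt{5LR_j}$ and $\theta_j^2R_j\le C\lambda$. By (10) we also have $R_jc_{s_j}\le1/4$, and $R_j\le CK^{-1/2}|t-s_j|/h$ for all $t\in A$.

By Lemma 2(iii)–(iv), the $j$th term of (13) is at most $C\sqrt{\lambda R_j}\,\Phi_{s_j}$ in absolute value, where $\Phi_{s_j}=\sum_{t\in A}c_{s_jt}|V_t|$. By Cauchy–Schwarz, (6) and Lemma 2(ii),
$$\sum_j\sqrt{R_j}\,\Phi_{s_j}\le\Big(\sum_{j}\sum_{t\in A}c_{s_jt}V_t^2\Big)^{1/2}\Big(\sum_{t\in A}\sum_jc_{ts_j}R_j\Big)^{1/2}\le CK^{-1/4}\sqrt{|A|}\,\|x\|.$$

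Now $\sqrt{g_{T'}(A)}=\max_u\langle z,x\rangle/\|x\|$ and $\sqrt{g_T(A)}=\max_u\sum_su_sY_s/\|\Pi_T^\perp u\|$. The lemma follows from (12), (13), and the bound $g_T(A)\le5L|A|$ given by Lemma 4. $\square$

**The number of changes.** Let $\beta\ge(1+\varepsilon)\beta^*$, so that $\lambda=\beta$. If $\beta\le5L$, every weak $j$ contributes to $w$. Then $|J|\le15\sqrt KLw$ and $\bar\beta\le\beta^*+o(L)$. If $\beta>5L$ we use $\bar\beta\le4L+o(L)$. In both cases
$$\bar\beta\le\{\max(4/5,\,1/(1+\varepsilon))+o(1)\}\,\beta.$$

Work on $\mathcal E'$. If $\tau_j\notin\hat S$, then $j$ is weak and $\hat S$ contains a site $s_j$ close to $\tau_j$. If $s_j$ is the only point of $\hat S$ in $J_j$, put $j$ in $\mathcal L$. Otherwise put $s_j$ in $F$.

Form $T'$ as in Lemma 5, and let $A=\hat S\setminus T'$. Then Lemmas 4 and 5 both apply, $k:=|A\setminus F|$ equals $\hat m-m$, and $|A|\le2k$. Comparing $\hat S$ with $T'$ gives
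$$k\beta\le\mathcal C(T')-\mathcal C(\hat S)\le g_{T'}(A)\le k\Big(\sqrt{\bar\beta+o(L)}+CK^{-1/4}\sqrt\beta\Big)^2.$$
For large $K$ and $n$ this forces $k=0$. Hence $\Pr(\hat m=m)\to1$.

**The locations.** On $\mathcal E\cap\{\hat m=m\}$ each $\hat\tau_j$ is close to $\tau_j$. Write $\hat\delta_j$ for the fitted jump at $\hat\tau_j$.

**Lemma 6.** *On $\mathcal E\cap\{\hat m=m\}$, let $j$ be weak, let $s$ and $t$ be close to $\tau_j$, and put $d^{(s)}=\hat d+\hat\delta_j(e_s-e_{\hat\tau_j})$. Then $|\hat\delta_j-\delta_j|\le CK^{-1/2}\theta_j$, and*
$$\big|\langle z-d^{(s)},e_t-e_s\rangle-(W_t-W_s)-\delta_j\langle e_{\tau_j}-e_s,e_t-e_s\rangle\big|\le CK^{-1/2}\theta_j\|e_t-e_s\|^2,\tag{14}$$
$$\theta_j\|e_{\hat\tau_j}-e_{\tau_j}\|^2\le3\,|W_{\hat\tau_j}-W_{\tau_j}|.\tag{15}$$

**Proof.** Let $x=d^0-d^{(s)}-\delta_j(e_{\tau_j}-e_s)$. This vector is supported on $S=\{s\}\cup\{\tau_i,\hat\tau_i:i\ne j\}$. It has $x_s=\delta_j-\hat\delta_j$, and $\rho_s\ge\Delta_j/2$ by (10).

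For $s=\hat\tau_j$, (9) gives $\|x\|_*\le C\sqrt\lambda$. By Lemma 2(iii) and (C3), $|x_s|\le\Phi_s\le CK^{-1/2}\theta_j$, which is the first claim. It follows that $\|x\|_*\le C\sqrt\lambda$, and so $\Phi_s\le CK^{-1/2}\theta_j$, for every close $s$. As $c_s\|e_t-e_s\|^2\le C/K$, Lemma 2(iv) gives (14).

For (15), let $v=e_{\tau_j}-e_{\hat\tau_j}$ and suppose, by symmetry, that $\delta_j>0$. Comparing $\hat d$ with $\hat d+\hat\delta_jv$ gives $\langle z-\hat d,v\rangle\le\hat\delta_j\|v\|^2/2$. Now apply (14) with $s=\hat\tau_j$ and $t=\tau_j$. $\square$

Only weak changes can be misplaced, and by (10) these exist only if $\ell>2h$. For $v\ge1$, let $M_j(v)$ be the maximum of $|W_t-W_{\tau_j}|$ over $t\in J_j$ with $I(|t-\tau_j|)\le v$. These sites lie within $vh$ of $\tau_j$, and the variances involved are at most $Cv$.

By (3) and (F3), $\mathrm E(U_s-U_t)^2\le2|s-t|/h$. Comparing $U$ with a random walk through (G3) gives
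$$\mathrm EM_j(v)\le C\sqrt{\log(2vh)}+C\sqrt v\le C\sqrt{v\log(2h)}.$$

Suppose $\theta_j^2I(|\hat\tau_j-\tau_j|)\in(2^{i-1}u,2^iu]$ for some $i\ge1$. Then $v=2^iu/\theta_j^2\ge1$, and (15) and Lemma 1(iii) give $M_j(v)\ge c\sqrt{v2^iu}$. For $u\ge C\log(2h)$, (G2) bounds the probability of this last event by $2\exp(-c2^iu)$. The sum over $i$ and $j$ is at most $Cme^{-cu}$. Taking $u=C_1\{\log(2mh)+x\}$ completes the proof of Theorem 1. $\square$

## C Proof of Theorem 2

We first show that the noise contains a pair of nearby sites with a large contrast.

**Lemma 7.** *Let the model be correct, and let $\Omega\subset[N]$, $\mathcal A\subset[N-1]\setminus\Omega$ and $v\in\mathbb R^N$ be deterministic. Suppose that $h|\mathcal A|\ge n^{1/3}$. Suppose also that $\mathcal A$ is covered by disjoint intervals, each with at least $h$ sites and with at most $4|\mathcal A|$ sites in total. Put $X_t=v_t+\langle\Pi_\Omega^\perp e_t,D\zeta\rangle$.*

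*Then, with probability $1-o(1)$ uniformly in these choices, there are $s\in\mathcal A$ and $t\in\mathcal A\cup\{s+1\}$ with $0<|s-t|\le h$ and*
$$(X_s-X_t)^2\ge\{2\log(h|\mathcal A|)-o(L)\}\max\Big\{\|\Pi_\Omega^\perp(e_s-e_t)\|^2,\ \Big(1-\frac{C|\Omega|}{|\mathcal A|}\Big)\|e_s-e_t\|^2\Big\}.$$

**Proof.** The set of $X$ for which no such pair exists is symmetric and convex. So by (G1) we may discard $v$ and any other independent summand of $X$.

*Suppose $h\ge L^2$.* On $\mathcal A$, the vector $X$ is $\sqrt a\,\xi$ plus a function of $(U,\xi_\Omega)$. We may therefore take $X=\sqrt a\,\xi$ there.

Let $h'=h/L$, and split the covering intervals into blocks of between $h'/2$ and $h'$ sites. There are at most $8|\mathcal A|/h'$ blocks. Hence at least $|\mathcal A|/(2h')\ge L/8$ of them contain $h'/16$ or more points of $\mathcal A$.

Let $x^2=\log(h|\mathcal A|)-\sqrt L$. Independently, each such block contains $s,t\in\mathcal A$ with $\xi_s\ge x$ and $\xi_t\le-x$, with probability at least $c\min\{1,h'\Pr(\xi_1\ge x)\}^2$. These probabilities sum to at least $c\min(L,e^{\sqrt L}/L^2)\to\infty$. So such a pair exists with probability tending to one, and it has $(X_s-X_t)^2\ge4ax^2$. Finally, $b/a\le(1-\phi)^2/\phi\le2/h$, so (4) gives $\|e_s-e_t\|^2\le2a(1+1/L)$.

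*Suppose $h<L^2$.* Let $v^s=e_s-e_{s+1}$. Treating even and odd $s$ separately in Lemma 1(ii) gives $\|\sum x_sv^s\|^2\le C|x|^2$. By duality $\sum_s\langle u,v^s\rangle^2\le C\|u\|^2$ for all $u$, and so $\sum_s\|\Pi_\Omega v^s\|^2\le C|\Omega|$.

For $s\in\mathcal A$ the $s$th coordinate of $\Pi_\Omega^\perp v^s$ is 1, so $\|\Pi_\Omega^\perp v^s\|\ge1/2$. Thus at least half of the $s\in\mathcal A$ satisfy
$$\|\Pi_\Omega^\perp v^s\|^2\ge(1-C|\Omega|/|\mathcal A|)\|v^s\|^2.$$

For these $s$, the correlation matrix of the variables $X_s-X_{s+1}$ has operator norm at most $C$. So each row has at most $CL^2$ entries larger than $1/L$ in absolute value. Choose greedily $c|\mathcal A|/L^2$ of these variables with all absolute correlations at most $1/L$. By (G3) and (G2), their standardised maximum is $\sqrt{2\log|\mathcal A|}+o_P(\sqrt L)$. This is enough, because $\log h=o(L)$. $\square$

**Proof of Theorem 2.** For $K\ge2K_0$, condition (C3) gives $w\le\sum_j\Delta_j\le n$. Hence $\lambda\le5L$. By the assumption on the jump sizes, the weak indices are exactly those that appear in $w$, and they satisfy $\theta_j^2\le L/K$.

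Since $\hat m\ge m$ on $\mathcal E'$, it is enough to show that $\Pr(\mathcal E'\cap\{\hat m=m\})\to0$. On this event Lemma 5 applies with $T'=\hat S$. Passing to a subsequence, assume that $\beta_i/L\to l_i$ for $i=1,2,3$. In each of three cases we contradict the optimality of $\hat d$, outside an event of vanishing probability.

*Case 1: $l_2\ge\max(l_1,l_3)$.* Let $\mathcal A$ be the set of $s\in[N-1]\setminus T$ with $s,s+1\notin J$. By (10), $|J|\le6n/\sqrt K$, so $|\mathcal A|\ge n/4$. Apply Lemma 7 with $\Omega=T$, $v=0$ and the single interval $\{1,\dots,n\}$. The set $A=\{s,t\}\setminus T$ then has $g_T(A)\ge2\beta_2-o(L)$. By Lemma 5,
$$g_{\hat S}(A)\ge2\beta_2-CK^{-1/4}L>2\beta.$$

*Case 2: $l_1>\max(l_2,l_3)$.* A union bound gives
$$\max_{s\in J\setminus T}Z_s^2\le2\log(1+|J|)+o_P(L)\le\beta_3+o_P(L).$$
So, with probability tending to one, the site $s$ that maximises $Z_s^2$ lies outside $J$. Lemma 5 then gives $g_{\hat S}(\{s\})\ge\beta_1-CK^{-1/4}L>\beta$.

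*Case 3: $l_3>l_2$ and $l_3\ge l_1$.* Here $w\to\infty$, and $hw\ge n^{1/3}$ for large $n$. For weak $j$ put $u_j=\lceil K^{-1/4}Lh/\theta_j^2\rceil$. Then $u_j\ge K^{3/4}h$ and $\theta_j^2I(u_j)\le3K^{-1/4}L$.

Let $\Omega_j$ be the set of sites in $\tau_j+u_j\mathbb Z$ that are close to $\tau_j$. Then $|\Omega_j|\le CK^{1/4}$. Let $\Omega=\bigcup_j\Omega_j$, and call $j$ *good* if
$$\theta_j|W_t-W_{\tau_j}|\le K^{-1/8}L\qquad\text{for all }t\in\Omega_j.$$
Each variable $\theta_j(W_t-W_{\tau_j})$ here has variance at most $CL$. So each $j$ is good with probability $1-o(1)$, uniformly in $j$.

Every close site is within $u_j$ of $\Omega_j$. So on $\mathcal E$, for good $j$, the same bound holds at all close sites, up to a factor $C$. By (15),
$$\theta_j\|e_{\hat\tau_j}-e_{\tau_j}\|\le CK^{-1/16}\sqrt L\qquad(j\text{ good}).\tag{16}$$

Let $\mathcal A=\bigcup_{j\text{ good}}\{\tau_j+1,\dots,\tau_j+u_j-1\}$. By Markov's inequality, $|\mathcal A|\ge\frac12\sum_{j\text{ weak}}(u_j-1)$ with probability tending to one. In that case $|\mathcal A|\ge w$ and $|\Omega|/|\mathcal A|\le CK^{-1/2}$.

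The set $\mathcal A$ is a function of $W_\Omega$. So Lemma 7 applies to $X=W$, conditionally on $W_\Omega$. It gives a good $j$ and sites $s,t\in(\tau_j,\tau_j+u_j]$ with $0<|s-t|\le h$ and
$$(W_s-W_t)^2\ge(\beta_3-CK^{-1/2}L)\|e_s-e_t\|^2.$$

The bound (16) also holds with $s$ in place of $\hat\tau_j$, by the choice of $u_j$. So by (9), moving the $j$th fitted change to $s$ is cheap:
$$\|z-d^{(s)}\|^2\le\|z-\hat d\|^2+CK^{-1/16}L.$$
Since $\|e_t-e_s\|\le C$, (14) shows that adding the best multiple of $e_t-e_s$ to $d^{(s)}$ lowers the cost by at least $\beta_3-CK^{-1/16}L$. The resulting fit has at most $m+1$ changes. Its cost is below that of $\hat d$ by at least $\beta_3-CK^{-1/16}L>\beta$. $\square$

## D Remaining Proofs for Sections 3 and 4

**Proof of Proposition 2.** We work under the correct model and may pass to subsequences. Call $s\notin T$ *near* if it is within $\ell L^2$ of $T\cup\{0,n\}$, and *far* otherwise.

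Round each near site as in Step 2 of Lemma 4, with $A=\{s\}$. That step does not use (C3). As $\rho_s\le L^2\bar\rho_s$, there are at most $(m+2)L^5h$ rounded sites. By (11) and a union bound, the maximum of $Z_s^2$ over near sites is at most $\beta_0+o_P(L)$.

*Covariance at far sites.* Far sites exist only if $\ell<n$. Let $\vartheta\in(0,1)$ solve $\vartheta+1/\vartheta=2+\kappa^2$, and put $v=b/(\kappa\sqrt{4+\kappa^2})$. Then $\vartheta\le e^{-c/\ell}$, $v\le\ell^2$ and $B^{-1}\preceq\ell^2\mathrm{Id}$.

For far $t$, the vector $u_s=v\vartheta^{|s-t|}$ solves $Bu=be_t$, apart from errors of size $O(n^{-20})$ in the two end coordinates. Hence $G_{st}=v\vartheta^{|s-t|}+O(n^{-10})$ for all $s$, and $\|\Pi_Te_t\|^2\le4\sum_{\tau\in T}G_{\tau t}^2=o(1)$. Uniformly over far sites, therefore,
$$\mathrm{Cov}(Z_s,Z_t)=p'\mathbf 1_{s=t}+(1-p')\vartheta^{|s-t|}+o(1),\qquad p'=a/(a+v).$$

If $\ell\to\infty$ then $\sigma_\eta(1-\phi)\to0$, $\omega\to1$ and $\kappa\sim1/\ell$. The odds $p'/(1-p')$ are then $(1+o(1))\phi/\sigma_\nu$ times the odds $p/(1-p)$. If $\phi$ stays away from 1, both odds tend to 0. If $\sigma_\nu$ stays away from 1, both tend to infinity. So $p'-p\to0$ in all cases. Next,
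$$\sqrt\psi=\max\big\{\sqrt{1-p}\,x+\sqrt p\,x':\ x^2\le1-\gamma,\ x^2+x'^2\le1\big\}.\tag{17}$$
This is continuous in $(p,\gamma)$ and equals 1 at $\gamma=0$. So replacing $p$ by $p'$ changes $\psi$ by $o(1)$, whether or not $\ell\to\infty$.

*Upper bound.* By (G3) and (G2) we may replace $Z_s$ by $\sqrt{p'}\xi_s+\sqrt{1-p'}O_s$. Here $O$ is a unit-variance AR(1) process with parameter $\vartheta$, independent of $\xi$, and held at its first value on each block of $\lceil\ell/L\rceil$ sites. Union bounds give, simultaneously for all $s$,
$$O_s^2\le2(1-\gamma)L+o_P(L),\qquad O_s^2+\xi_s^2\le2L+o_P(L).$$
By (17), the maximum of $Z_s^2$ over far sites is at most $2\psi L+o_P(L)$.

*Lower bound.* Suppose first that $(m+1)\ell\le n^{1-\iota}$ for some fixed $\iota>0$. We can choose $n^{1-\gamma-o(1)}$ blocks of far sites at mutual distance at least $\ell L$. By (G3) we may take their values of $O$ to be independent.

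Fix $x,x'\geq0$ that satisfy the constraints in (17) strictly in the limit. With probability tending to one, $n^{1-\gamma-x^2-o(1)}$ of the blocks have $O\ge x\sqrt{2L}$. These blocks contain $n^{1-x^2-o(1)}$ sites, so with probability tending to one some site among them has $\xi_s\ge x'\sqrt{2L}$. Hence $\beta_1\ge2\psi L-o(L)$.

Otherwise $(m+1)\ell\ge n^{1-o(1)}$, and it is enough to show that $2\psi L\le\beta_0+o(L)$. If $p\to0$, this holds because $2\psi L=2\log(n/\ell)+o(L)$. If $p$ stays away from 0, then so does $\sigma_\eta/(1-\phi)$. In that case $h\asymp\ell$, and $\beta_0\ge2L-o(L)$. $\square$

**Proof of Proposition 3.** By Lemma 1(i), each of the $M$ laws of $z$ has Kullback–Leibler divergence at most $C\theta^2I(r)$ from $\mathcal N(d',\Gamma)$. By Fano's inequality, the average probability of correct identification is at most $\{C\theta^2I(r)+\log2\}/\log M$. This is at most $1/2$ when $c$ is small. $\square$

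**Proof of Corollary 1.** In (i) we have $h=1$, $\ell\asymp\sqrt n$, $p\to0$, $\psi\to1/2$ and $w\asymp m$. So (2) applies and gives $\beta^*\sim C^*L$. Condition (C3) holds for every $K$ once $n$ is large, and $\theta_j^2=o(L)$. Apply Theorems 1 and 2.

In (ii) we have $h=\ell\asymp n$, and $\sigma^2\asymp1/n$ before rescaling. So $\min_j\theta_j^2/L\to\infty$, $w=0$ and $\beta^*\sim2L$. Apply Theorems 1 and 2, taking $x=L$ to obtain exact recovery. $\square$

**Proof of Corollary 2.** In (i) we have $\ell=n$, $h=w=n^{2q}$, $\psi=0$, $\theta_1=1$ and $I(\Delta_1)\asymp n^{1-2q}$. In (ii) we have $h\asymp\ell\asymp\sqrt n$, $w=0$ and $p=2c/(1+2c)$, so $2\psi\to1+2\sqrt{p(1-p)}$. Apply (2) and the two theorems. $\square$

**Proof of Corollary 3.** Under (C3) with $K\geq2K_0$ we have $w\le n$. So $\beta^*\le2\log(nh)+o(L)$, and Theorem 1 gives the first claim.

For the second, take $m\asymp n/\ell$ changes with all segment lengths at least $\lfloor\ell/4\rfloor$, and let $\theta_j^2=K'Lh/\ell$. For any given $K$, condition (C3) holds when the constant $K'$ is large. Also $\theta_j^2=o(L)$ and $w\asymp n/L$. So $\beta_3\sim2\log(nh)$, and Theorem 2 applies. $\square$
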